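# When Does Learning the Kernel Help a Learned Critic?

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD GAN with Implicit Kernel Learning (IKL) maximizes its loss over two objects, a critic and the spectral distribution of a base kernel. We ask whether learning both gives a stronger loss than learning the better of the two alone. We measure strength by the smallest exponent $\beta$ for which the root of the loss dominates the $\beta$-th power of the Wasserstein distance on $[0,1]^d$. Learning only a critic of Hölder smoothness $s$, under a Gaussian or rational quadratic base kernel, gives $\beta=s$. Learning only the kernel gives $\beta=1+d/2$. For $d\ge4$, we prove that joint learning beats both exponents if and only if $d/2<s<d+2$. In this range the exponent is $d/2+2-d/s$, up to an error of at most $4/d$. The guarantee follows from an entropy inequality for adaptively chosen Fourier features. The hard examples follow from a sparsity bound for polynomial phases.

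## 1 Introduction

Maximum mean discrepancy (MMD) is a standard loss for generative models. MMD GAN (Li et al., 2017) composes a fixed base kernel, typically Gaussian or rational quadratic (Bińkowski et al., 2018), with an adversarially trained critic. Another way to strengthen MMD is to maximize it over a family of kernels (Sriperumbudur et al., 2009). IKL (Li et al., 2019) does both: it trains the critic together with a sampler for the spectral distribution of the base kernel, under a variance constraint. Li et al. (2019) show that this loss metrizes weak convergence, and they report better samples than with fixed base kernels.

Metrizing weak convergence does not distinguish these methods. A finer test is how small the loss can be at a given Wasserstein distance. The answer is known when one component is learned. For smooth critics it follows from interpolation between Hölder norms, a common tool in GAN theory (e.g. Stéphanovitch et al., 2023). For linear Fourier features it follows from Bobkov and Götze (2024) and Niles-Weed and Shkrob (2026). These results leave open whether the two components reinforce each other, or whether the joint loss is only as good as the better one.

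In this paper, we show that the answer depends on the smoothness of the critic and changes at two exact thresholds. We first reduce the IKL loss to an oscillatory integral and record the two baselines (Section 2). We then state the main theorem and its two ingredients (Section 3). Consequences for kernel selection and sample size follow (Section 4), and we close with limitations (Section 5). All proofs are in the appendices.

## 2 Kernel Learning with Smooth Critics

Let $\mathbb P,\mathbb Q$ be probability measures on $[0,1]^d$. Write $\sigma=\mathbb P-\mathbb Q$, and let $W$ be their 1-Wasserstein distance. By Bochner's theorem, a continuous real shift-invariant kernel on $\mathbb R^p$ with $k(0)=1$ has the form $k(z)=\int e^{\mathrm i\omega\cdot z}d\mu(\omega)$, where $\mu$ is a symmetric probability measure. For a critic $f:\mathbb R^d\to\mathbb R^p$, the squared MMD is

$$M_{\mu,f}=\int\Big|\int e^{\mathrm i\omega\cdot f}\,d\sigma\Big|^2d\mu(\omega).$$

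For $s\ge1$, let $\|\cdot\|_s$ be the Hölder norm on $\mathbb R^d$. It is the maximum of the sup norms of all derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$.

**Assumption 1.** The critic ranges over the class $\mathcal F_s$ of maps whose $p$ coordinates have $\|\cdot\|_s\le1$. The spectral distribution ranges over all symmetric $\mu$ with $\int|\omega|^2d\mu\le1$.

The second condition is the variance constraint of IKL with an unrestricted sampler. The root of the IKL loss is

$$D_s=\sup_{\mu,f}M_{\mu,f}^{1/2}.$$

The **exponent** of a loss $D$ is the infimum of those $\beta$ for which $D\ge cW^\beta$ holds for some $c>0$ and all $\mathbb P,\mathbb Q$. A smaller exponent means a stronger guarantee. We write $\beta(s)$ for the exponent of $D_s$.

**Lemma 1.** *Define, with $F$ real valued,*

$$N_s(\sigma)=\sup_{t\ge1}\ \sup_{\|F\|_s\le t}\ \frac1t\Big|\int e^{\mathrm iF}d\sigma\Big|.$$

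*Then $N_s(\sigma)\le D_s\le\sqrt{1+p}\,N_s(\sigma)$.*

In particular, $\beta(s)$ does not depend on $p$, and $D_s\le CW$.

### 2.1 Learning One Component

The two baselines are essentially known. We include short proofs for completeness.

**Proposition 2.** *(a) For a fixed nonconstant $C^\infty$ base kernel, $\sup_{f\in\mathcal F_s}M_{\mu,f}^{1/2}$ has exponent $s$.*

*(b) For the identity critic, $\sup_\mu M_{\mu,\mathrm{id}}^{1/2}$ has exponent $1+d/2$.*

*Both losses are at most a constant times $D_s$. Hence $\beta(s)\le\min\{s,1+d/2\}$.*

## 3 Property of Joint Learning

From now on $d\ge4$.

**Theorem 3.** *Under Assumption 1,*

$$\beta(s)<\min\{s,\ 1+d/2\}\quad\Longleftrightarrow\quad d/2<s<d+2 .$$

*Thus $\beta(s)=s$ for $1\le s\le d/2$, and $\beta(s)=1+d/2$ for $s\ge d+2$. Between the thresholds,*

$$-\frac2{d+2}\ \le\ \beta(s)-\Big(\frac d2+2-\frac ds\Big)\ \le\ \frac4d .$$

At $s=1+d/2$ the two baselines agree, and for large $d$ joint learning gains almost a full power of $W$. For example, when $d=100$ and $s=51$, both baselines equal $51$, while the two theorems below give $50.03<\beta(s)<50.08$.

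### 3.1 A Guarantee for Every Pair of Distributions

**Theorem 4.** *For $s>d/2$,*

$$\beta(s)\le\min\Big\{s-\frac{(s-1)(2s-d)}{4s},\quad \frac d2+\frac{2s-d}{s+1}+\frac d{s^2},\quad 1+\frac d2-\frac{d(d+2-s)}{2s(d+s)}\Big\}.$$

Informally, the kernel supplies a high frequency and the critic adjusts it locally. A phase $F$ of norm $t$ can choose its value modulo $2\pi$ freely on cells of side $t^{-1/s}$. It can also change its gradient by $t\lambda^{s-1}$ between cells of side $\lambda$. If the local spectra of $\sigma$ are spread out, one frequency with cellwise phase shifts detects $\sigma$. If they are concentrated, it pays to increase $t$ and follow the local frequency. Appendix C shows that no $\sigma$ defeats these strategies at every $t$.

### 3.2 Hard Pairs of Distributions

**Theorem 5.** *For $s>d/2$ and $1<r\le2$,*

$$\beta(s)\ge\min\Big\{\frac sr,\quad 1+\frac d2-\frac{d(2-r)}{2s}\Big\}.$$

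The hard pairs differ by an oscillation whose local frequency is a random function of regularity $r-1$. The difficulty is to exclude all smooth phases at once, including those with very large curvature. We do this in Appendix D.

**Comparison with Existing Works.** Bobkov and Götze (2024) bound $W$ by the power $2/(d+2)$ of the max-sliced Wasserstein distance, and their argument passes through linear Fourier features. Niles-Weed and Shkrob (2026) prove that this power is optimal. Pegoraro (2026) shows that single kernels with Lipschitz feature maps attain exactly the powers below $2/(d+2)$. In our terms, all three give the exponent $1+d/2$. Theorem 4 goes below both this value and $s$. Theorem 5 shows that the barrier $1+d/2$ persists for all nonlinear phases of smoothness $d+2$, and Theorem 4 shows that this smoothness cannot be lowered.

## 4 Kernel Selection and Sample Size

**Corollary 6.** *(a) With critics in $\mathcal F_s$, the fixed base kernel*

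$$k_*(z)=1-\sum_{j\ge1}\frac{1-\cos(2^jz_1)}{2\cdot4^jj^2}$$

*satisfies the variance constraint and has exponent $\beta(s)$.*

*(b) If $s>d/2$ and $\mathbb P_n$ is the empirical measure of $n$ independent samples from $\mathbb P$, then $\mathbb E\,D_s(\mathbb P_n,\mathbb P)\le Cn^{-1/2}$.*

By (a), the improved exponent only requires spectral atoms at every frequency scale. A learned sampler can supply them, and so can a kernel built for the purpose. By Proposition 2(a), no fixed $C^\infty$ kernel attains the improved exponent. By (b), the improvement keeps the parametric sampling rate.

## 5 Discussion

Learning the kernel and learning the critic reinforce each other exactly when $d/2<s<d+2$. Rougher critics do not need a learned kernel to reach the joint exponent. Smoother critics add nothing to the exponent of a learned kernel.

Inside this range we determine $\beta(s)$ up to $O(1/d)$, and its exact value remains open. We do not treat $d\le3$. The results concern worst-case pairs and exact maximization over Hölder classes, with constants that depend on $d$ and $s$. They do not show that gradient training of finite networks finds the maximizers.

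## A Proof of Lemma 1 and Proposition 2

Throughout the appendices, $\lesssim$ hides constants that do not depend on $\sigma$ or on the scale parameters $q,R,t$.

**Proof of Lemma 1.** Since $\|\omega\cdot f\|_s\le\sqrt p\,|\omega|$, the integrand of $M_{\mu,f}$ is at most $(1+p|\omega|^2)N_s^2$. Conversely, given $\|F\|_s\le t$, take $f=(F/t)e_1$ and $\mu=(1-t^{-2})\delta_0+\frac12t^{-2}(\delta_{te_1}+\delta_{-te_1})$. ∎

We use the following standard smoothing estimate.

**Lemma 7.** *Let $\beta>1$, and let $1\le R_0<R_1<\cdots$ be a fixed geometric sequence. Suppose that for each $j$ some probability density $\kappa_j$ on $[-1/R_j,1/R_j]^d$ satisfies $\|\sigma*\kappa_j\|_1\le\varepsilon R_j^\beta$. Then $W\lesssim\varepsilon^{1/\beta}$.*

*Proof.* Put $\sigma_j=\sigma*\kappa_j$. Then

$$\sigma_{j+1}*\kappa_{j+1}-\sigma_j*\kappa_j=(\sigma_{j+1}+\sigma_j)*(\kappa_{j+1}-\kappa_j).$$

A 1-Lipschitz function vanishing at $0$ has integral $\lesssim R_j^{-1}(\|\sigma_j\|_1+\|\sigma_{j+1}\|_1)$ against this difference. Its integral against $\sigma_0*\kappa_0$ is $\lesssim\|\sigma_0\|_1$. Telescoping gives $W\lesssim\sum_jR_j^{-1}\min\{2,\varepsilon R_j^\beta\}\lesssim\varepsilon^{1/\beta}$. ∎

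**Proof of Proposition 2.** (a) Let $\Gamma=\sup_{\|\phi\|_s\le1}\int\phi\,d\sigma$. The spectral measure of a smooth kernel has all moments, and $\|e^{\mathrm i\omega\cdot f}\|_s\lesssim(1+|\omega|)^{\lceil s\rceil}$. So the loss is $\lesssim\Gamma$.

Conversely, choose $a$ and $j$ with $\partial_jk(a)\ne0$. The function $w=k(\cdot+a)$ has RKHS norm one, and $\tau\mapsto w(\tau e_j)$ is smoothly invertible near $0$. For a small constant $c$ and every $\|\phi\|_s\le1$, we can therefore write $w(0)+c\phi=w\circ f$ with $f\in\mathcal F_s$. So the loss is $\gtrsim\Gamma$. Applying this to a Gaussian kernel that meets the variance constraint gives $\Gamma\lesssim D_s$.

A smooth mollifier at scale $1/R$ satisfies $\|\sigma*\kappa\|_1\lesssim R^s\Gamma$. By Lemma 7, the exponent is at most $s$. For integer $R$, the densities $1$ and $1+\cos(2\pi Rv_1)$ have $W\asymp1/R$ and $\Gamma\lesssim R^{-s}$, so the exponent equals $s$.

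(b) Call this loss $D$. Three-point spectral measures as in Lemma 1 give $|\hat\sigma(\omega)|\le\max\{1,|\omega|\}D$. By Cauchy–Schwarz and Plancherel, $\|\sigma*\kappa\|_1\lesssim R^{1+d/2}D$. So the exponent is at most $1+d/2$.

Multiplying linear phases by a fixed cutoff shows that $D\lesssim N_s$ for every $s$. Theorem 5 with $s=d+2$ and $r=2$ then gives the matching bound. ∎

## B Proof of Theorem 3

We use Theorems 4 and 5. For $s\ge d+2$, take $r=2$ in Theorem 5 and compare with Proposition 2.

Let $d/2<s<d+2$. The first bound of Theorem 4 is below $s$, and the third is below $1+d/2$. The second is at most $d/2+2-d/s+4/d$.

For the lower bound, consider the increasing function $\varphi(b)=b-\frac d{2b}-1-\frac d2+\frac ds$ on $(0,\infty)$. It is negative at $s/2$ and $d/2$, and positive at $s$ and $1+d/2$. Its root $b$ therefore satisfies $r:=s/b\in(1,2)$ and $d/2<b<1+d/2$. For this $r$, both terms in Theorem 5 equal $b$. Hence

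$$\beta(s)\ge b=1+\frac d2-\frac ds+\frac d{2b}\ge\frac d2+2-\frac ds-\frac2{d+2}.$$

Finally, let $s\le d/2<s'<d+2$. Mollify a phase with $\|F\|_s\le t$ at scale $\eta\le1$, using a kernel with enough vanishing moments. This changes $F$ by $O(t\eta^s)$, and the result has $\|\cdot\|_{s'}\lesssim t\eta^{s-s'}$. Thus $N_s\lesssim\eta^s+\eta^{s-s'}N_{s'}$, and optimizing gives $N_s\lesssim N_{s'}^{s/s'}$. It follows that $\beta(s)\ge\frac s{s'}\beta(s')\ge\frac{sd}{2s'}$. Let $s'\downarrow d/2$. ∎

## C Proof of Theorem 4

We first solve a finite game in which frequencies are chosen digit by digit. We then realize its strategies by smooth phases and average over their cost. Write $e(a)=e^{2\pi\mathrm ia}$ and $G=\{0,\dots,q-1\}^d$.

### C.1 An Entropy Inequality

Let $g:G^n\to\mathbb C$ and $0\le k\le n$. Let $\iota:\{1,\dots,k\}\to\{k+1,\dots,n+1\}$ be nonincreasing. Define

$$c_k(w_{\le k},x_{>k})=\sum_{x_{\le k}}g(x)\,e\Big(\sum_{j\le k}w_j\cdot x_j/q\Big),\qquad S(g;k,\iota)=\max\sum_{x_{>k}}|c_k(w_{\le k},x_{>k})|.$$

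The maximum is over strategies in which each $w_j\in G$ is a function of $x_{\ge\iota(j)}$ only. The proof below uses causally conditioned entropy, as in Massey (1990) and Ziebart et al. (2010).

**Lemma 8.** *For every $g\ne0$ there are numbers $m_{ji}\ge0$, $1\le j<i\le n$, with all row and column sums at most $1$, such that for all $k$ and $\iota$,*

$$S(g;k,\iota)\ge|G|^{-(k-I_{\rm all}+2I_{\rm late})/2}\,\|g\|_1,$$

*where $I_{\rm all}=\sum_{j\le k<i}m_{ji}$ and $I_{\rm late}=\sum_{j\le k<i<\iota(j)}m_{ji}$.*

*Proof.* Normalize $\|g\|_1=1$ and take logarithms to base $|G|$. We use, conditionally, Gibbs' inequality

$$\log\sum_xa(x)\ge\mathbb E\log a(X)+H(X).\tag{1}$$

Parseval's identity gives

$$Z_k(w_{<k},x_{>k}):=\sum_{w_k}|c_k|^2=|G|\sum_{x_k}|c_{k-1}|^2.$$

Draw $X$ with law $|g|$. Then, for $k=1,\dots,n$, draw $Y_k$ given $(X,Y_{<k})$ with law $|c_k(Y_{<k},\cdot\,,X_{>k})|^2/Z_k$. By induction, $Z_k$ and $c_k(Y_{\le k},X_{>k})$ are almost surely nonzero. Set

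$$m_{ji}=I(Y_j;X_i\mid Y_{<j},X_{>i}).$$

By the chain rule,

$$\sum_im_{ji}=I(Y_j;X_{>j}\mid Y_{<j})\le1,\qquad\sum_jm_{ji}=I(Y_{<i};X_i\mid X_{>i})\le1,\qquad I_{\rm all}=I(Y_{\le k};X_{>k}).$$

Let $\Lambda_k=\mathbb E\log|c_k(Y_{\le k},X_{>k})|$. The definition of $Y_k$ and (1) give

$$2\Lambda_k+H(Y_{\le k},X_{>k})=\mathbb E\log Z_k+H(Y_{<k},X_{>k})\ge1+2\Lambda_{k-1}+H(Y_{<k},X_{\ge k}).$$

Since $\Lambda_0=-H(X)$, the left side is at least $k-H(X)\ge-H(X_{>k})$. Also $H(Y_{\le k},X_{>k})\le k+H(X_{>k})-I_{\rm all}$. Therefore

$$\Lambda_k+H(X_{>k})\ge-(k-I_{\rm all})/2.\tag{2}$$

List the variables $x_n,\dots,x_{k+1}$ in this order. Insert $w_j$ just after $x_{\iota(j)}$, or at the start if $\iota(j)=n+1$. By backward induction, $S$ is obtained from $|c_k|$ by nested sums over the $x_i$ and maxima over the $w_j$, with the first variable outermost. Bound each sum by (1) and each maximum by its value at $Y_j$. This gives

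$$\log S\ge\Lambda_k+\sum_{i>k}H\big(X_i\mid X_{>i},(Y_j)_{j:\,\iota(j)>i}\big).$$

The set $\{j:\iota(j)>i\}$ is an initial segment. By the chain rule, the sum therefore equals $H(X_{>k})-I_{\rm late}$. Combine this with (2). ∎

### C.2 Realizing Strategies by Smooth Phases

Fix $n$, on which constants may now depend. Let $q$ be a multiple of $4$. Put $R=(4q)^n$ and $\ell_j=(4q)^{j-1-n}$ for $1\le j\le n+1$. A point $v\in[0,1)^d$ has digits $x_j(v)=\lfloor v/\ell_j\rfloor\bmod 4q$, with $x_1$ the finest.

Fix a smooth $\mathbb Z^d$-periodic function $0\le\eta\le1$, supported in $\mathbb Z^d+(0,\frac14)^d$ and equal to $1$ on $[\frac1{16},\frac3{16}]^d$. Set

$$B(v)=\mathbf 1_{[0,1)^d}(v)\prod_{j=1}^{n+1}\eta(v/\ell_j).$$

Fractional parts satisfy $\{v/\ell_{j+1}\}=(x_j+\{v/\ell_j\})/(4q)$. So all digits lie in $G$ on the support of $B$. Moreover, $B=1$ when all digits lie in $[q/4,3q/4)^d$ and $\{v/\ell_1\}\in[\frac1{16},\frac3{16}]^d$. Hence $\int B\ge8^{-d(n+1)}$.

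Let $B_x$ be the restriction of $B$ to the cell with digits $x\in G^n$. For a shift $v_0$, define $g_{v_0}(x)=\int B_x(v-v_0)\,d\sigma(v)$. This vanishes unless $v_0\in[-1,1]^d$.

**Lemma 9.** *Suppose $t\ge R$, $t\ge\ell_{k+1}^{-s}$, and $t\ge\ell_j^{-1}\ell_{\iota(j)}^{1-s}$ for all $j\le k$. Then $S(g_{v_0};k,\iota)\lesssim tN_s(\sigma)$.*

*Proof.* For an optimal strategy and a suitable unimodular function $\vartheta$, we have $S=\int\Psi(v-v_0)\,d\sigma(v)$, where

$$\Psi=B\cdot\vartheta(x_{>k})\prod_{j\le k}e(w_j\cdot x_j/q).$$

Call an expansion $\sum_la_le^{\mathrm iF_l}$ *cheap* if $\sum_l|a_l|(1+\|F_l\|_s/t)\lesssim1$. Any translate of a cheap expansion has integral $\lesssim tN_s$ against $\sigma$. A product of boundedly many cheap expansions is cheap. It therefore suffices to expand $B$ on $[-1,2]^d$, and each other factor on the support of $B$.

*The factor $B$.* Expand each $\eta(v/\ell_j)$, $j\le n$, in its Fourier series. Expand the fixed smooth function $\mathbf 1_{[0,1)^d}\eta$ with period $4$. The coefficients decay rapidly. After a fixed cutoff, the $l$-th linear phase has norm $\lesssim|l|R\le|l|t$.

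*Gluing.* Let $\lambda\le1$, and let $|a_h|\le1$ and $|\xi_h|\le\Omega$ for $h\in\mathbb Z^d$. Write $a_he^{\mathrm i\lambda\xi_h\cdot h}=\frac12(e^{\mathrm i\alpha_h^+}+e^{\mathrm i\alpha_h^-})$ with $|\alpha_h^\pm|\le\pi$. Take a smooth $\zeta$ equal to $1$ on $[0,\frac14]^d$ and supported in $[-\frac14,\frac12]^d$. Put

$$F_\pm(v)=\sum_h\zeta(v/\lambda-h)\big(\alpha_h^\pm+\xi_h\cdot(v-\lambda h)\big).$$

Then $\|F_\pm\|_s\lesssim(1+\Omega\lambda)\lambda^{-s}$. On $\lambda(h+[0,\frac14]^d)$ we have $\frac12(e^{\mathrm iF_+}+e^{\mathrm iF_-})=a_he^{\mathrm i\xi_h\cdot v}$. For $\lambda=\ell_i$, these cubes cover the support of $B$, and $h$ determines $x_{\ge i}$. Taking $i=k+1$ and $\Omega=0$ expands $\vartheta$.

*The characters.* Put $z=v/\ell_j$. On the support of $B$,

$$e(w\cdot x_j/q)=e(w\cdot z/q)\,e(-w\cdot\{z\}/q)=\sum_{l\in\mathbb Z^d}a_l(w)\,e\big((l+w/q)\cdot z\big).$$

Here $a_l(w)$ are the Fourier coefficients of the periodization of $\zeta(z)e(-w\cdot z/q)$. They are $O((1+|l|)^{-d-2})$ uniformly in $w\in G$. Substitute $w=w_j(x_{\ge\iota(j)})$, and glue the $l$-th term with $\lambda=\ell_{\iota(j)}$ and $\Omega\lesssim(1+|l|)/\ell_j$. Its phases have norm $\lesssim(1+|l|)t$, so the expansion is cheap. ∎

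### C.3 A Variational Bound

Put $\theta=1-1/s$. Let $\Pi$ be the set of nonnegative measures on $\{(b,u):0\le b<u\le1\}$ whose two marginals are at most Lebesgue measure. Write $c=\theta u+(1-\theta)b$. For $0\le y\le\theta$ and real $z\le y$, define

$$A_y=\{b<y<u\},\qquad L_{y,z}=A_y\cap\{c<z\},$$

$$J_\pi(y,z)=s(1-z)+\frac d2\big(y-\pi(A_y)+2\pi(L_{y,z})\big).$$

**Lemma 10.** *Let $\beta>1$. If every $\pi\in\Pi$ has some $(y,z)$ with $J_\pi(y,z)\le\beta$, then $\beta(s)\le\beta$.*

*Proof.* Apply Lemma 8 to a nonzero $g_{v_0}$. Spread the mass $m_{ji}/n$ uniformly on the square $(\frac{j-1}n,\frac jn)\times(\frac{i-1}n,\frac in)$. This defines $\pi\in\Pi$. Choose $(y,z)$ for it, and set $k=\lceil ny\rceil$ and $t=R^{s(1-z+1/n)}$. Then $t\ge R$ and $t\ge\ell_{k+1}^{-s}$.

Let $\iota(j)$ be the least $i>k$ with $\ell_j^{-1}\ell_i^{1-s}\le t$. It exists because $i=n+1$ qualifies, and it is nonincreasing in $j$. If $k<i<\iota(j)$, taking logarithms gives $\theta\frac in+(1-\theta)\frac jn<z$. So the corresponding square lies in $\{c<z\}$.

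The marginal bounds give $\pi(A_y\triangle A_{k/n})\le2/n$. Hence

$$0\le\frac{k-I_{\rm all}+2I_{\rm late}}n\le y-\pi(A_y)+2\pi(L_{y,z})+\frac7n .$$

Since $|G|\le R^{d/n}$, Lemmas 8 and 9 yield $\|g_{v_0}\|_1\lesssim R^{\beta+(s+4d)/n}N_s$, uniformly in $v_0$.

Translate every $B_x$ to the cell $[0,1/R]^d$, add the translates, reflect, and divide by $\int B$. The result is a probability density $\kappa$ on $[-1/R,0]^d$. By the triangle inequality and translation invariance of the $L^1$ norm,

$$\|\sigma*\kappa\|_1\lesssim\int_{[-1,1]^d}\|g_{v_0}\|_1\,dv_0\lesssim R^{\beta+(s+4d)/n}N_s .$$

Apply Lemma 7 along $q=4,8,16,\dots$, and then let $n\to\infty$. ∎

### C.4 Three Averaging Arguments

Fix $\pi\in\Pi$. We bound an average of $J_\pi$ by each of the three expressions in Theorem 4. All three exceed $1$, so Lemma 10 then completes the proof. On the diagonal,

$$J_\pi(y,y)=s-\Big(s-\frac d2\Big)y+\frac d2\int\big(\mathbf 1_{c<y<u}-\mathbf 1_{b<y\le c}\big)\,d\pi.\tag{3}$$

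**First bound.** Take $y$ uniform on $[0,\theta]$. Since $s>2$, we have $\theta>1/2$. So $(b,c]$ is longer than $(c,u)$ and lies to its left, and the integrand in (3) has nonpositive mean. Hence $\mathbb EJ_\pi\le s-(s-d/2)\theta/2$.

**Second bound.** Take $y=\theta^j$ with probability $2^{-j}$, $j\ge1$. Then $\mathbb Ey=\frac{s-1}{s+1}$. Since $c\ge\theta u$, the interval $(c,u)$ contains at most one point $\theta^j$. If it contains none, the integrand in (3) is nonpositive. If it contains $\theta^j$, the mean of the integrand is

$$2^{-j}-\sum_{i>j,\ \theta^i>b}2^{-i}=\sum_{i>j,\ \theta^i\le b}2^{-i}.$$

On the set $\{c<\theta^j<u,\ b\ge\theta^i\}$,

$$0<u-\theta^j<\frac{\theta^j-\theta^i}{s-1}\le\frac{i-j}{s^2}.$$

So this set has $\pi$-measure at most $(i-j)/s^2$. Since $\sum_{i>j\ge1}2^{-i}(i-j)=2$, we obtain

$$\mathbb EJ_\pi\le s-\Big(s-\frac d2\Big)\frac{s-1}{s+1}+\frac d{s^2}=\frac d2+\frac{2s-d}{s+1}+\frac d{s^2}.$$

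**Third bound.** Take $y=\theta$ and $z=\theta-\tau/s$ with $\tau\ge0$. Put $L(\tau)=\pi(L_{\theta,z})$ and $m=L(0)\le\pi(A_\theta)$. Then

$$J_\pi\le1+\frac{d\theta}2+E(\tau),\qquad E(\tau)=\tau+dL(\tau)-\frac{dm}2.$$

We have $E(0)=dm/2$. The condition $c<z$ reads $\tau<\theta-(s-1)(u-\theta)-b$. By the marginal bounds, each of $u-\theta$ and $b$ has integral at least $m^2/2$ over $L_{\theta,\theta}$. Therefore

$$\int_0^\infty L(\tau)\,d\tau\le\theta m-sm^2/2.$$

If $m>0$, the mean of $E$ over $[0,dm]$ is thus at most $\theta-sm/2$. Mixing this mean with $E(0)$, with weights $\frac d{d+s}$ and $\frac s{d+s}$, gives at most $\frac{d\theta}{d+s}$. If $m=0$, use $\tau=0$. In both cases some $\tau$ gives

$$J_\pi\le1+\frac{d\theta}2+\frac{d\theta}{d+s}=1+\frac d2-\frac{d(d+2-s)}{2s(d+s)}.\qquad∎$$

## D Proof of Theorem 5

### D.1 Sparsity of Polynomial Phases

For bounded $u$ and $z=(x,\xi)\in\mathbb R^{2d}$, let

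$$Vu(z)=\int u(y)\,e^{-|y-x|^2/2-\mathrm i\xi\cdot y}\,dy.$$

For Schwartz $h$, Moyal's identity states that $\int u\bar h=c_d\int Vu\,\overline{Vh}$ (Gröchenig, 2001).

The next lemma places no restriction on the coefficients of the polynomial. Its dimension count is borrowed from the theory of holonomic modules (Bernstein, 1972).

**Lemma 11.** *Fix an integer $N\ge1$. Let $m\ge m_0(d,s,N)$ and $A\ge m^4$. Let $u=e^{\mathrm iT}$, where $T$ is a real polynomial of degree at most $s$. Then*

$$Z=\{z\in[-2A,2A]^{2d}:|Vu(z)|>m^{-N}\}$$

*is covered by $C(d,s)\,m^d$ cubes of side $2A/m$.*

*Proof.* It suffices to bound the size of a set $\{z_l\}\subset Z$ that is $A/m$-separated in the sup norm.

*Peak polynomials.* Take an odd integer $L\in[C_1m,C_1m+2]$. The polynomial $\psi(\tau)=\sin(L\arcsin\tau)/(L\tau)$ satisfies $\psi(0)=1$, and $|\psi(\tau)|\le\min\{1,1/(L|\tau|)\}$ on $[-1,1]$. Set

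$$p_l(z)=\prod_{a=1}^{2d}\psi\Big(\frac{(z-z_l)_a}{5A}\Big)^{2d+1}.$$

These polynomials have degree $O(m)$, and $p_l(z_l)=1$. On $[-3A,3A]^{2d}$ they satisfy

$$|p_l(z)|\le\min\Big\{1,\ \frac{5A}{L|z-z_l|_\infty}\Big\}^{2d+1}.$$

By separation, $\sum_l|p_l|\lesssim1$ on this cube. If $C_1=C_1(d)$ is large, then also $\sum_{l\ne l'}|p_l(z_{l'})|\le\frac12$ for each $l'$.

*Dimension count.* Let $\mathrm{Op}(p)$ be the operator obtained by replacing each monomial $x^\alpha\xi^\gamma$ by $y^\alpha(-\mathrm i\partial)^\gamma$. Then $\mathrm{Op}(p_l)u$ is $u$ times a polynomial of degree $O(m)$ in only $d$ variables. These functions lie in a space of dimension at most $Cm^d$.

Suppose there are more points than this. Then some $p=\sum a_lp_l$ with $\max|a_l|=1$ satisfies $\mathrm{Op}(p)u=0$. Let $z_*=(x_*,\xi_*)$ be a point $z_l$ with $|a_l|=1$. Then $|p(z_*)|\ge\frac12$, and $|p|\lesssim1$ on $[-3A,3A]^{2d}$.

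*Contradiction.* Write $p(z_*+z)=p(z_*)(1-\sum_{\gamma\ne0}b_\gamma z^\gamma)$. Markov's inequality for polynomials gives $|b_\gamma|\le C(Cm^2/A)^{|\gamma|}$. The equation $\mathrm{Op}(p)u=0$ becomes $u=\mathcal Eu$, where

$$\mathcal E=\sum_{\gamma=(\gamma',\gamma'')\ne0}b_\gamma(y-x_*)^{\gamma'}(-\mathrm i\partial-\xi_*)^{\gamma''}.$$

Insert $u=\mathcal E^Nu$ into $Vu(z_*)$ and integrate by parts. After translation and demodulation, each term applies a word of length $l\le CNm$ in the operators $y_a,\partial_a$ to $e^{-|y|^2/2}$.

Such a word produces a function of $L^1$ norm at most $C(2\sqrt l)^l$. To see this, give $\sum a_\alpha y^\alpha e^{-|y|^2/2}$ the norm $\sum|a_\alpha|l^{|\alpha|/2}$. In degrees at most $l$, this norm dominates the $L^1$ norm up to a constant, and each operator multiplies it by at most $2\sqrt l$.

Since $|u|=1$, we conclude that

$$|Vu(z_*)|\le C\Big(\sum_{\gamma\ne0}|b_\gamma|(C\sqrt{Nm})^{|\gamma|}\Big)^N\le C_N\,m^{-3N/2}.$$

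For large $m$ this contradicts $z_*\in Z$. ∎

### D.2 The Random Construction

Fix $n\ge\max\{10,1/(r-1)\}$, and let $q$ be a large integer. In this appendix, the constant $C$ in a factor $q^C$ depends only on $d,s,r$, **not on $n$**. Other constants may depend on $n$. Set

$$R=q^{nr},\qquad\lambda_j=q^{-j},\qquad\Omega_j=R\lambda_j^{r-1},\qquad\delta=q^{-n},\qquad\nu=R^{-3d}.$$

Note that $\Omega_n=1/\delta\le R/q$.

Let $\mathcal D_j$ be the $q$-adic subcubes of $[0,1]^d$ of side $\lambda_j$, and let $v_I$ be the lower corner of a cube $I$. We call the cubes of $\mathcal D_n$ *leaves*. Give the root the frequency $Re_1$. Give each child $I'$ of $I\in\mathcal D_j$ the frequency

$$\xi_{I'}=\xi_I+\Omega_jU_{I'},$$

where the $U_{I'}$ are independent and uniform on $[0,1]^d$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. With independent random signs $\epsilon_J$, put

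$$g_J(v)=\chi\Big(\frac{v-v_J}\delta\Big)e^{-\mathrm i\xi_J\cdot v},\qquad g=\sum_{J\in\mathcal D_n}\epsilon_Jg_J .$$

Call a real polynomial *admissible* if its degree is at most $s$ and its coefficients are bounded by $q^{K_*}$. Call a smooth function $a$ a *level-$j$ amplitude* on $J$ if, on $J$, $|a|\le1$ and $|\partial^\gamma a|\le K_\gamma\Omega_{j+1}^{|\gamma|}$ for all $\gamma\ne0$. The constants $K_*$ and $K_\gamma$ are independent of $q$ and are fixed large enough for Section D.3.

**Lemma 12.** *For large $q$, some choice of frequencies and signs has the following properties for every admissible $T$.*

*(A) Let $j\le n-8$ and $I\in\mathcal D_j$. There is a set of at most $M=q^{d(2-r)+3d/n}$ children of $I$ such that $|\int e^{\mathrm iT}ag_J|\le\nu$ for every leaf $J\subset I$ outside them and every level-$j$ amplitude $a$.*

*(B) For every $k\le n$ and $I\in\mathcal D_k$, we have $|\int_Ie^{\mathrm iT}g|\le q^C\delta^dq^{d(2-r)(n-k)/2}$.*

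*Proof.* The admissible polynomials have a $\nu/2$-net, in the sup norm on $[0,1]^d$, of size polynomial in $q$. It suffices to treat the net, with $\nu/2$ in place of $\nu$ in (A).

(A) Fix $I$ and $T$, and condition on $\xi_I$. Put $m=q^{r-1}$ and $A=\sqrt{\lambda_j\Omega_j}\ge q^4\ge m^4$. Change variables by $v=v_I+\sqrt{\lambda_j/\Omega_j}\,y$. The Jacobian is at most $1$, and $I$ becomes $[0,A]^d$. Let $Z$ be the set of Lemma 11 for $u(y)=e^{\mathrm i(T(v)-\xi_I\cdot v)}$.

To a child $I'$ with rescaled corner $y_{I'}$, attach the point $z_{I'}=(y_{I'},AU_{I'})\in[0,A]^{2d}$. Say that $I'$ is *hit* if $z_{I'}$ is within distance $\rho=q^{1/n}A/m$ of $Z$. Note that $\rho\le A$.

Let $J\subset I'$ be a leaf. We have $|\xi_J-\xi_{I'}|+1/\delta\lesssim\Omega_{j+1}$. So $e^{\mathrm iT}ag_J=u\bar h$ with $h(y)=\tilde a(y)e^{\mathrm iAU_{I'}\cdot y}$, where $|\partial^\gamma\tilde a|\lesssim(A/m)^{|\gamma|}$ and $\tilde a$ is supported in the rescaled child, of side $A/q\le A/m$. Integration by parts and Gaussian decay give, for every $K$,

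$$|Vh(z)|\lesssim_K\big(1+\tfrac mA|z-z_{I'}|\big)^{-K}.$$

If $I'$ is not hit, split Moyal's identity at distance $\rho$ from $z_{I'}$. Since $|Vu|\lesssim1$ everywhere,

$$\Big|\int u\bar h\Big|\lesssim A^{2d}\big(m^{-N}+q^{-(K-2d)/n}\big).$$

This is at most $\nu/2$ once $N$ and $K$ are fixed large enough.

It remains to count hits. The $\rho$-neighborhood of $Z$ is covered by $O(m^d)$ cubes of side $O(\rho)$. The spatial projection of each cube contains $O((q\rho/A)^d)$ corners $y_{I'}$. For each such corner, $AU_{I'}$ falls in the frequency projection with probability $O((\rho/A)^d)$. The expected number of hits is therefore $O(q^{d(2-r)+2d/n})$.

The children are hit independently. By Chernoff's bound, more than $M$ are hit with probability at most $2^{-M}$. Since $M\ge q^{3d/n}$, a union bound over the cubes and the net proves (A).

(B) Fix frequencies satisfying (A). Apply (A) with $a=1$ at all levels from $k$ to $n-8$. All but $q^{8d}M^{n-k}\le q^{11d+d(2-r)(n-k)}$ leaves of $I$ then have $|\int e^{\mathrm iT}g_J|\le\nu$. Each remaining leaf contributes at most $\delta^d$. Thus

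$$\sum_{J\subset I}\Big|\int e^{\mathrm iT}g_J\Big|^2\le2\delta^{2d}q^{11d+d(2-r)(n-k)}.$$

By Hoeffding's inequality, $|\int_Ie^{\mathrm iT}g|$ exceeds $q$ times the square root of this bound with probability at most $4e^{-q^2/4}$. Another union bound proves (B). ∎

### D.3 Bounding Every Phase

Let $\beta_r$ be the minimum in Theorem 5. We show that the function $g$ of Lemma 12 satisfies

$$N_s(g)\le q^CR^{-\beta_r}.\tag{4}$$

**Reductions.** Let $\|F\|_s\le t$. If $t\ge\delta^{-s}=R^{s/r}$, the bound $|g|\le1$ suffices. Otherwise, mollify $F$ at scale $\delta$ by a smooth compactly supported kernel with enough vanishing moments. This changes $t^{-1}\int e^{\mathrm iF}g$ by $O(\delta^s)$. We may thus assume

$$\|F\|_s\lesssim t,\qquad|\partial^\gamma F|\lesssim t\delta^{s-|\gamma|}\le\delta^{-|\gamma|}\quad\text{for }|\gamma|\ge s.\tag{5}$$

If $t\le R/q$, then $|\partial^\gamma F|\lesssim(R/q)^{|\gamma|}$ for all $\gamma\ne0$. The first coordinate of every $\xi_J$ is at least $R$. Integrating by parts on each leaf gives $|\int e^{\mathrm iF}g|\lesssim_Kq^{-K}$ for every $K$. If $R/q<t<R$, replace $t$ by $R$ at the cost of a factor $q$.

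It remains to treat $R\le t\le\delta^{-s}$. Define real numbers $k_0$ and $j_0$ by

$$t=q^{sk_0}=Rq^{(s-r)j_0}.$$

Then $0\le j_0\le k_0\le n$. Let $k=\lceil k_0\rceil$.

**Discarding cubes.** For $I\in\mathcal D_j$, let $T_I$ be the Taylor polynomial of $F$ at $v_I$ of degree $\lceil s\rceil-1$. It is admissible. On $I$ we have $|\partial^\gamma(F-T_I)|\lesssim t\lambda_j^{s-|\gamma|}$ for $|\gamma|<s$.

Suppose $j_0+\frac{r-1}{s-r}\le j\le n-8$. Then $t\lambda_j^{s-1}\le\Omega_{j+1}$, and also $1/\lambda_j\le1/\delta\le\Omega_{j+1}$. Together with (5), this shows that $e^{\mathrm i(F-T_I)}$ is a level-$j$ amplitude. By (A), we may discard all but $M$ children of $I$, with an error of at most $\nu$ per discarded leaf.

Descend from the root to level $k$, keeping all $q^d$ children at the other levels. The total error is at most $R^{-2d}$. Since $M^n=q^{dn(2-r)+3d}$, the number of cubes of $\mathcal D_k$ that remain is at most

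$$q^C\,q^{dj_0+d(2-r)(k_0-j_0)}.\tag{6}$$

**The remaining cubes.** Let $I\in\mathcal D_k$. Since $t\lambda_k^s\le1$, the function $y\mapsto e^{\mathrm i(F-T_I)(v_I+\lambda_ky)}$ has bounded Hölder norm of order $s$ on $[-1,2]^d$. Multiply it by a fixed cutoff equal to $1$ on $[0,1]^d$, and expand it in a Fourier series of period $4$.

The product is bounded in the Sobolev space $H^{s'}$ for every $s'<s$. By Cauchy–Schwarz, its coefficients satisfy $\sum_l|a_l|(1+|l|)^\eta\lesssim1$ for a fixed $0<\eta<s-d/2$. Dropping the terms with $|l|>\nu^{-1/\eta}$ costs $O(\nu)$. Up to this error, $e^{\mathrm iF}=\sum_la_le^{\mathrm iT_l}$ on $I$, where each $T_l$ is $T_I$ plus an affine function and is admissible. So the bound in (B) also holds for $\int_Ie^{\mathrm iF}g$, with a larger $C$.

Multiplying by (6) gives $t^{-1}|\int e^{\mathrm iF}g|\le q^{C+E}+R^{-2d}$, where

$$E=dj_0+d(2-r)(k_0-j_0)+\tfrac d2(2-r)(n-k_0)-dn-sk_0 .$$

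The exponent $E$ is affine in $\log t$, so it is largest at an endpoint.

- At $t=\delta^{-s}$, we have $j_0=k_0=n$, and $E=-nr\cdot\frac sr$.
- At $t=R$, we have $j_0=0$ and $k_0=nr/s$, and $E=-nr\big(1+\frac d2-\frac{d(2-r)}{2s}\big)$.

This proves (4).

**The two distributions.** We have $|g|\le1$, $\int|g|^2=\int\chi^2$ and $\mathrm{Lip}(g)\lesssim R$. Let $h$ be whichever of $\operatorname{Re}g$ and $\operatorname{Im}g$ has the larger $L^2$ norm. The phase class contains $0$ and is closed under negation, so $|\int h|\le N_s(h)\le N_s(g)$. The case $t\le R/q$ above also shows that $\int h\to0$.

Let $\mathbb P$ be uniform, and let $\mathbb Q$ have density $1+\frac12(h-\int h)$. Testing against $h$ gives $W\gtrsim1/R$. Lemma 1 and (4) give

$$D_s\lesssim q^CR^{-\beta_r}=R^{-\beta_r+C/(nr)}.$$

Letting $q\to\infty$ yields $\beta(s)\ge\beta_r-C/(nr)$. Now let $n\to\infty$. ∎

## E Proof of Corollary 6

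(a) The spectral measure of $k_*$ has mass $4^{-j}j^{-2}/2$ on $\{\pm2^je_1\}$ and the rest at $0$. Its variance is $\pi^2/12<1$, so its loss is at most $D_s$.

Conversely, let $N=N_s(\sigma)>0$. Choose $t$ and $\|F\|_s\le t$ with $|\int e^{\mathrm iF}d\sigma|\ge tN/2$. Then $t\le4/N$. Choose $j\ge1$ with $t\le2^j\le2t$, and take $f=2^{-j}Fe_1$. The atoms at $\pm2^je_1$ give

$$M_{\mu,f}^{1/2}\ge\frac N{4\sqrt2\,j}\ge\frac N{4\sqrt2\,\log_2(8/N)}.$$

The logarithm does not change the exponent.

(b) For scalar $\|f\|_s\le1$ and $t\ge1$, the function $e^{\mathrm itf}/t$ has sup norm $1/t$. In the sup norm, it is 1-Lipschitz in $f$ and 2-Lipschitz in $t$. The Hölder unit ball on $[0,1]^d$ has log covering number $O(\varepsilon^{-d/s})$ at radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Adding a grid on $1\le t\le1/\varepsilon$ gives the same bound for the class of all $e^{\mathrm itf}/t$.

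For $s>d/2$, Dudley's entropy integral is therefore finite, and $\mathbb EN_s(\mathbb P_n-\mathbb P)\lesssim n^{-1/2}$. Lemma 1 completes the proof. ∎
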